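# Optimal Approximation of Monotone $k$-Submodular Functions with Bounded Curvature under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature measures the distance of a monotone $k$-submodular function from a modular one. For curvature $c$, Matsuoka and Ohsaka (2021) proved that the greedy algorithm attains the ratio $1/(1+c)$ under a matroid constraint and $1/(1+2c)$ under individual size constraints. We determine the optimal ratio under a matroid constraint for every $k$ and every $c$. It equals
$$1-c\cdot\max\left\{\frac1{\mathrm e},\ \frac{k-1}{2k-1}\right\}.$$
A randomized polynomial-time algorithm comes within any $\varepsilon>0$ of this value, and exceeding it by a constant requires exponentially many value queries. Under individual size constraints we obtain $1-c/2-\varepsilon$ for $c<1$, provided that $k$ is fixed or the budgets are large. This ratio is asymptotically optimal in $k$.

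**Keywords:** $k$-submodular functions, Curvature, Matroid, Query complexity

## 1. Introduction

Submodular functions model diminishing returns, and their *curvature* $c\in[0,1]$ bounds how far the returns can diminish. For monotone submodular maximization over a matroid, the effect of curvature is completely understood. The greedy algorithm has ratio $1/(1+c)$ (Conforti and Cornuéjols, 1984), and the optimal ratio is $1-c/\mathrm e$ (Sviridenko et al., 2017).

In problems such as sensor placement with several sensor types, each selected element also receives one of $k$ labels (Ohsaka and Yoshida, 2015). A solution is then an *assignment* $\boldsymbol s\in(k+1)^V:=\{0,1,\dots,k\}^V$, where $\boldsymbol s(e)=0$ means that $e$ is not selected. The corresponding notion of diminishing returns is $k$-submodularity (Huber and Kolmogorov, 2012). Matsuoka and Ohsaka (2021) carried the greedy bound $1/(1+c)$ over to this setting. To our knowledge it has remained the best curvature-dependent guarantee for $k\ge2$. In this paper we find the optimal one.

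### 1.1. Problem Settings

A monotone $k$-submodular function $f\colon(k+1)^V\to\mathbb R_{\ge0}$ is given by a value oracle. Let $n=|V|$ and $\mathrm{supp}(\boldsymbol s)=\{e\mid \boldsymbol s(e)\neq0\}$.

**Problem 1 (Matroid constraint)** *Given a matroid $(V,\mathcal I)$ by an independence oracle, maximize $f(\boldsymbol s)$ subject to $\mathrm{supp}(\boldsymbol s)\in\mathcal I$.*

**Problem 2 (Individual size constraint)** *Given $B_1,\dots,B_k\in\mathbb Z_{\ge 0}$, maximize $f(\boldsymbol s)$ subject to using each label $i$ at most $B_i$ times.*

A randomized algorithm has ratio $\rho$ if its output $\boldsymbol s$ is always feasible and $\mathbb E[f(\boldsymbol s)]\ge\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the optimal value.

### 1.2. Contribution

Put
$$\alpha_k:=\min\left\{1-\frac1{\mathrm e},\frac{k}{2k-1}\right\},\qquad \rho_k(c):=1-c(1-\alpha_k).$$

- (Section 4.2) For Problem 1 we give a $(\rho_k(c)-\varepsilon)$-approximation in time polynomial in $n$, $k$ and $1/\varepsilon$ (Theorem 1). For all $k$ and all $c>0$ we have $\rho_k(c)>1-c/2\ge1/(1+c)$. At $c=1/2$, for example, the ratio $2/3$ rises to about $0.816$ for $k=2$, to $0.8$ for $k=3$, and to more than $0.75$ for every $k$.
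- (Section 4.3) For Problem 2 with fixed $c<1$, we replace $1/(1+2c)$ by $1-c/2-\varepsilon$ when $k$ is fixed or the budgets are large (Theorem 2).
- (Section 5) We show that $\rho_k(c)$ is optimal for every $k$ and $c$, already for uniform matroids. For Problem 2 with $k\ge2$, the ratio $1-c/2$ cannot be improved by more than $c/(4k-2)$ (Theorem 3).

### 1.3. On Techniques

As in Sviridenko et al. (2017), we write $f=g+\ell$ with $\ell$ modular. The usual next step is to obtain an $\alpha$ fraction of $g$ together with all of $\ell$. With labels, this step meets an obstacle at $\alpha=1/2$, because the random choice of labels that beats $1/2$ on $g$ loses value on $\ell$.

Concretely, suppose that an element has marginals $y_i$ in $g$ and $\ell_i$ in $\ell$. The argument of Iwata et al. (2016) would need a distribution $p$ on labels with
$$\sum_ip_i\big((1-\alpha)y_i+\ell_i\big)\ge\alpha(1-p_j)y_j+\ell_j\quad\text{for all }j.$$
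For $y=(1,0)$ and $\ell_2=\ell_1+1/2$, no such $p$ exists when $\alpha>1/2$.

We instead let probability mass enter gradually, with a separate starting time for each label. Until a label starts, the loss it causes in $g$ is bounded through the curvature and charged to $\ell$. The main new step (Lemma 4) shows that starting times which balance these charges never use more mass than the matroid allows.

## 2. Related Works

Table 1 compares our results with the earlier bounds.

Table 1: Ratios for curvature $c$, with $\varepsilon$ omitted. The entry marked $\dagger$ requires $c<1$, and either fixed $k$ or large budgets.

| | matroid constraint | individual size constraint |
|---|---|---|
| no curvature bound | $\frac12$ (Sakaue, 2017) | $\frac13$ (Ohsaka and Yoshida, 2015) |
| Matsuoka and Ohsaka (2021) | $\frac1{1+c}$ | $\frac1{1+2c}$ |
| our algorithms | $\rho_k(c)$ (Theorem 1) | $1-\frac c2$ $^\dagger$ (Theorem 2) |
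| hardness | $\rho_k(c)$ (Theorem 3) | $1-\frac c2+\frac{c}{4k-2}$ (Theorem 3) |

For unconstrained monotone maximization, Iwata et al. (2016) obtained the ratio $k/(2k-1)$, and Chen (2026) proved it optimal. Zhou et al. (2025) developed the multilinear extension and its rounding, which give $1/2-\varepsilon$ under matroid and knapsack constraints. Aggarwal (2026) and Wang et al. (2026) improved the ratios for non-monotone functions. These guarantees do not depend on curvature. The case $k=1$ of our matroid results is due to Sviridenko et al. (2017).

We use several ideas from earlier work. Comparing a partial solution with its completion by optimal labels is standard (Ward and Živný, 2016; Iwata et al., 2016). A fractional completion with a decreasing weight appears in the potential of Wang et al. (2026), and Feldman (2021) used time-dependent weights for sums of submodular and modular functions. The reduction to online linear optimization follows Pedramfar and Aggarwal (2024). Aggarwal (2026) applied it to $k$-submodular functions through rules acting on one element at a time; see also Soma (2019).

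Our hardness proof combines known constructions. It takes the hard function of Chen (2026) and a hidden-set function in the style of Nemhauser and Wolsey (1978), and adds a modular term as in Sviridenko et al. (2017).

## 3. Preliminaries

Write $\boldsymbol s\preceq\boldsymbol t$ if $\boldsymbol t$ agrees with $\boldsymbol s$ on $\mathrm{supp}(\boldsymbol s)$. For $e\notin\mathrm{supp}(\boldsymbol s)$, let $\Delta_{e,i}f(\boldsymbol s)$ be the gain from giving label $i$ to $e$. By the characterization of Ward and Živný (2016), $f$ is monotone and $k$-submodular exactly when
$$\Delta_{e,i}f(\boldsymbol s)\ge\Delta_{e,i}f(\boldsymbol t)\ge0\qquad(\boldsymbol s\preceq\boldsymbol t,\ e\notin\mathrm{supp}(\boldsymbol t),\ i\in[k]).$$

**Curvature** Let $w_{e,i}:=f((e,i))$ be the value of a singleton.

**Definition 1 (Matsuoka and Ohsaka (2021))** *The function $f$ has curvature at most $c$ if $\Delta_{e,i}f(\boldsymbol s)\ge(1-c)w_{e,i}$ for all $\boldsymbol s$, $e\notin\mathrm{supp}(\boldsymbol s)$ and $i\in[k]$.*

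Subtracting $f(\mathbf 0)$ preserves this property, and a ratio for $f-f(\mathbf 0)$ is also a ratio for $f$. So we assume $f(\mathbf0)=0$. We delete matroid loops and labels of budget zero, which makes all singletons feasible. Excluding the trivial case $f\equiv0$, we scale $f$ so that $\max_{e,i}w_{e,i}=1$. Then $\mathrm{OPT}\ge1$.

We identify an assignment with its indicator vector in $\{0,1\}^{V\times[k]}$ and put
$$g(\boldsymbol s):=f(\boldsymbol s)-(1-c)\langle w,\boldsymbol s\rangle .$$
Each marginal $\Delta_{e,i}g$ is nonincreasing and takes values in $[0,cw_{e,i}]$.

**Multilinear Extension** For $v\in\mathbb R_{\ge0}^k$ let $|v|=\sum_iv_i$, and let $\mathcal S=\{v\in\mathbb R_{\ge0}^k\mid |v|\le1\}$. For $x\in\mathcal S^V$, the random assignment $\boldsymbol R(x)$ gives each $e$, independently, label $i$ with probability $x_{e,i}$ and label $0$ with probability $1-|x_e|$. Put $F(x)=\mathbb E[f(\boldsymbol R(x))]$ and $G(x)=\mathbb E[g(\boldsymbol R(x))]$. Thus $F(x)=G(x)+(1-c)\langle w,x\rangle$.

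The function $G$ is affine in each block $x_e$. The derivative $\partial_{e,i}G(x)$ is the expectation of $\Delta_{e,i}g$ at $\boldsymbol R(x)$ with $e$ removed. If $x\le z$, then $\boldsymbol R(x)$ and $\boldsymbol R(z)$ can be coupled so that $\boldsymbol R(x)\preceq\boldsymbol R(z)$. Hence, for $x\le z$ in $\mathcal S^V$,
$$0\le\nabla G(z)\le\nabla G(x)\le cw,\qquad G(z)-G(x)\le\langle\nabla G(x),z-x\rangle. \tag{1}$$

**Lemma 1 (Zhou et al. (2025))** *Let $x\in\mathcal S^V$ be such that $(|x_e|)_{e\in V}$ lies in the independence polytope of $(V,\mathcal I)$. In randomized polynomial time one can find $\boldsymbol s$ with $\mathrm{supp}(\boldsymbol s)\in\mathcal I$ and $\mathbb E[f(\boldsymbol s)]\ge F(x)$.*

## 4. Algorithms for Bounded Curvature

We first reduce both problems to a linear system that concerns a single element. We then solve this system for each constraint.

### 4.1. On Common Framework

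Fix $\alpha\in(0,1]$ and an integer $L\ge2$, and set
$$\rho:=1-c+c\alpha,\qquad A_t:=\rho\,(1-t/L)\quad(t=0,\dots,L).$$

**Definition 2** *Let $v\in\mathcal S$. For vectors $0=x^0\le x^1\le\dots\le x^L$ in $\mathbb R^k$, define the deficits*
$$\pi_j(t):=v_j\big(\rho-A_t(1-|x^t|)\big)-\sum_{s=1}^t\big(1-A_{s-1}(1-v_j)\big)\big(x_j^s-x_j^{s-1}\big).$$
*The sequence is an $\alpha$-schedule for $v$ if $|x^L|\le|v|$ and*
$$c\,\pi_j(t)+(1-c)(\rho v_j-x_j^L)\le 1/L\qquad(j\in[k],\ 0\le t\le L). \tag{2}$$

For given $v$, these conditions are linear in $x^1,\dots,x^L$. If a schedule exists, one can therefore be found by linear programming.

Let $v\in\mathcal S^V$, and suppose that each block $v_e$ has a schedule $(x_e^t)_t$. Write $x^t=(x_e^t)_{e\in V}$ and $d_e^t=x_e^t-x_e^{t-1}$. We move a point from $x^0=0$ to $x^L$ in $L$ rounds. In round $t$ the blocks are changed from $x_e^{t-1}$ to $x_e^t$ one at a time, in a fixed order.

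Let $y_{e,j}^t$ be the value of $\partial_{e,j}G$ when block $e$ is changed in round $t$, and let $\bar y_{e,j}^t=\partial_{e,j}G(x^t)$. By (1),
$$cw_{e,j}\ge y_{e,j}^1\ge\bar y_{e,j}^1\ge y_{e,j}^2\ge\dots\ge\bar y_{e,j}^L\ge0. \tag{3}$$
Define $H:=H'+\rho(1-c)w$, where
$$H'_{e,j}:=\sum_{t=1}^L\Big[A_{t-1}\big(|d_e^t|-d_{e,j}^t\big)y_{e,j}^t+(A_{t-1}-A_t)\big(1-|x_e^t|\big)\bar y_{e,j}^t\Big].$$
We will use the telescoping identity
$$\sum_{s=1}^t\Big[A_{s-1}|d_e^s|+(A_{s-1}-A_s)(1-|x_e^s|)\Big]=\rho-A_t(1-|x_e^t|). \tag{4}$$

**Lemma 2** *Every assignment $\boldsymbol o$ satisfies $\rho f(\boldsymbol o)-F(x^L)\le\langle H,\boldsymbol o-v\rangle+nk/L$.*

**Proof** For the current point $x$, define $z\in\mathcal S^V$ by $z_e=x_e+(1-|x_e|)\boldsymbol o_e$. Then $z\ge x$. Consider the potential
$$\Psi=A\,G(z)+(1-A)\,G(x).$$
The weight $A$ equals $A_{t-1}$ during round $t$ and is lowered to $A_t$ at the end of that round. Initially $\Psi=\rho g(\boldsymbol o)$, and finally $\Psi=G(x^L)$.

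When block $e$ increases by $d=d_e^t$, the value $G(x)$ increases by $\sum_jd_jy_{e,j}^t$. If $\boldsymbol o(e)=0$, then $G(z)$ does not decrease. If $\boldsymbol o(e)=j\neq 0$, then $z_{e,j}$ decreases by $|d|-d_j$ and no other coordinate of $z$ decreases. By (1), $G(z)$ then drops by at most $(|d|-d_j)y_{e,j}^t$.

When the weight is lowered, $\Psi$ drops by
$$(A_{t-1}-A_t)\big(G(z)-G(x^t)\big)\le(A_{t-1}-A_t)\sum_{e,j}\boldsymbol o_{e,j}(1-|x_e^t|)\bar y_{e,j}^t .$$
Summing all changes gives
$$\rho g(\boldsymbol o)-G(x^L)\le\langle H',\boldsymbol o\rangle-\sum_{e,j}C_{e,j},\qquad C_{e,j}:=\sum_{t=1}^L(1-A_{t-1})d_{e,j}^ty_{e,j}^t .$$
Adding the modular part, we obtain
$$\rho f(\boldsymbol o)-F(x^L)\le\langle H,\boldsymbol o-v\rangle+\sum_{e,j}\Big[v_{e,j}H'_{e,j}-C_{e,j}+(1-c)w_{e,j}(\rho v_{e,j}-x_{e,j}^L)\Big]. \tag{5}$$

Fix $e$ and $j$. The quantity $v_{e,j}H'_{e,j}-C_{e,j}$ is a linear combination of $y^1_{e,j},\bar y^1_{e,j},\dots,y^L_{e,j},\bar y^L_{e,j}$. By (4), its coefficients up to and including that of $\bar y^t_{e,j}$ sum to the deficit $\pi_j(t)$ of block $e$. The coefficient of $\bar y^t_{e,j}$ is nonnegative, so the coefficients up to that of $y^t_{e,j}$ sum to at most $\pi_j(t)$. Also $\pi_j(0)=0$. Summation by parts and (3) give
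$$v_{e,j}H'_{e,j}-C_{e,j}\le cw_{e,j}\max_{0\le t\le L}\pi_j(t).$$
By (2), each bracket in (5) is at most $w_{e,j}/L\le1/L$. ■

The vector $H$ does not depend on $\boldsymbol o$, and it can be estimated. Replace each derivative in $H_{e,j}$ by one sampled marginal of $g$. By (4), the result lies in $[0,\rho w_{e,j}]\subseteq[0,1]$. Rounding it randomly gives $\widehat H_{e,j}\in\{0,1\}$ with $\mathbb E[\widehat H_{e,j}]=H_{e,j}$.

---

**Algorithm 1** Common Framework for a Polytope $P\subseteq\mathcal S^V$ and $\varepsilon\in(0,1)$

$L\leftarrow\lceil nk/\varepsilon\rceil$, $\ \eta\leftarrow\varepsilon/(nk)$, $\ R\leftarrow\lceil n^2k/\varepsilon^2\rceil$. Choose any vertex $v^{(1)}$ of $P$.
**for** $r=1,\dots,R$ **do**
  Compute an $\alpha$-schedule for each block of $v^{(r)}$, and let $x^{(r)}$ be the endpoint $x^L$.
  Sample the estimate $\widehat H^{(r)}$ for these schedules.
  Let $v^{(r+1)}$ be the Euclidean projection of $v^{(r)}+\eta\widehat H^{(r)}$ onto $P$.
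**end for**
Return $x^{(r)}$ for a uniformly random $r\in[R]$.

---

All polytopes used below have $0/1$ vertices and polynomial-time separation, so the projections can be computed in polynomial time. A projection is piecewise affine with coefficients of polynomial length, and $\widehat H^{(r)}$ is a $0/1$ vector. Hence the encoding length of $v^{(r)}$ stays polynomial.

**Lemma 3** *Suppose that every block of every point of $P$ has an $\alpha$-schedule. Then the output $x$ of Algorithm 1 satisfies $\mathbb E[F(x)]\ge\rho f(\boldsymbol o)-3\varepsilon$ for every assignment $\boldsymbol o\in P$.*

**Proof** We use the standard analysis of online gradient ascent (Zinkevich, 2003). Projection does not increase the distance to $\boldsymbol o$, so
$$\|v^{(r+1)}-\boldsymbol o\|^2\le\|v^{(r)}-\boldsymbol o\|^2-2\eta\langle\widehat H^{(r)},\boldsymbol o-v^{(r)}\rangle+\eta^2nk .$$
Sum over $r$, use $\|v^{(1)}-\boldsymbol o\|^2\le2n$, and take expectations. Since $\widehat H^{(r)}$ is unbiased given the past,
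$$\frac1R\sum_{r=1}^R\mathbb E\langle H^{(r)},\boldsymbol o-v^{(r)}\rangle\le\frac n{\eta R}+\frac{\eta nk}2\le2\varepsilon .$$
The claim follows from Lemma 2 and $nk/L\le\varepsilon$. ■

### 4.2. Matroid Constraint

The following is our main result.

**Theorem 1** *For every $k\ge1$, $c\in[0,1]$ and $\varepsilon>0$, Problem 1 with curvature at most $c$ admits a randomized algorithm with ratio*
$$1-c\cdot\max\left\{\frac1{\mathrm e},\frac{k-1}{2k-1}\right\}-\varepsilon .$$
*It runs in oracle time polynomial in $n$, $k$ and $1/\varepsilon$, and it need not be given $c$.*

The proof rests on the existence of schedules. For $u\in(0,1]$, define the continuous function
$$h(u):=\frac{1-(1-u)^{1/u+1-1/k}}{1+(1-1/k)u}.$$

**Lemma 4** *Let $v\in\mathcal S$ and $u=|v|$. If $u=0$ or $\alpha\le h(u)$, then $v$ has an $\alpha$-schedule.*

**Proof** For $u=0$ the zero sequence works. Otherwise we may assume that $u<1$ and that all $v_j$ are positive. Indeed, a general pair $(v,\alpha)$ is a limit of pairs $(v',\min\{\alpha,h(|v'|)\})$ of this kind. Schedules lie in a compact set, and Definition 2 is a closed condition jointly in $v$, $\alpha$ and the schedule.

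*Step 1: a process in reverse time.* Put $D_j(A)=1-A(1-v_j)$. We construct continuous functions $T_1,\dots,T_k$ of $m\in[0,\rho]$ with $T_j(0)=0$. Write
$$X(m)=\sum_jv_jT_j(m),\qquad N(m)=1-u+X(m),\qquad A(m)=\frac m{N(m)} .$$
Label $j$ is *active* until the first time $M_j$ at which
$$(1-c)T_j(M_j)+cM_j=\rho. \tag{6}$$
While $j$ is active, $T_j'(m)=1/D_j(A(m))$. From time $M_j$ on, $T_j$ is constant.

We check that the process is well defined. While the active set is a fixed nonempty set $J$,
$$N'=\sum_{j\in J}\frac{v_j}{D_j(A)},\qquad A'=\frac{1-\sigma_J(A)}N,\qquad\text{where }\ \sigma_J(A):=\sum_{j\in J}\frac{Av_j}{D_j(A)} .$$
The function $\sigma_J$ increases strictly on $[0,1]$ from $0$ to $|J|$. So it equals $1$ at a unique point of $(0,1]$, and this point only moves up when $J$ shrinks. By uniqueness of solutions, $A$, which starts at $0$, never crosses this point. Thus $A$ is nondecreasing on $[0,\rho]$, and $A\le1$ as long as some label is active. In particular $1\le T_j'\le1/v_j$ for active $j$. Hence the solution exists throughout, and $M_j\le\rho$ for every $j$.

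If $v_i\le v_j$, then $T_i\ge T_j$ as long as both labels are active. Therefore
$$v_i\le v_j\ \Longrightarrow\ M_i\le M_j. \tag{7}$$

*Step 2: the effect of inactive labels.* Let $\Phi(m)=\sum_jv_j\min\{m,M_j\}$. Fix $m$ such that $X(m)\le u$ and the active set $J$ is nonempty. Let $a$ be the average of $v_j$ over $j\in J$. By (7), $a\ge u/k$. We claim that
$$um\,(1-a)\le(1-u/k)\,\Phi(m). \tag{8}$$

Let $j$ be an active label with the smallest $v_j$. By (7), the inactive labels are exactly those with $v_i<v_j$. For each label $i$, define
$$\zeta_i:=\int_0^{\min\{m,M_i\}}\frac{A(\mu)\,v_i}{D_i(A(\mu))}\,d\mu .$$
Let $i$ be inactive. Then $m\ge M_i$ and $(1-c)T_j(m)+cm<\rho=(1-c)T_i(M_i)+cM_i$, which forces $T_j(m)<T_i(M_i)$. Put $D^*=D_j(A(M_i))$. Since $D_j(A(\cdot))$ is nonincreasing,
$$\frac{m-M_i}{D^*}\le T_j(m)-T_j(M_i)\le T_i(M_i)-T_j(M_i)=\int_0^{M_i}\frac{(v_j-v_i)A}{D_i(A)D_j(A)}\,d\mu\le\frac{(v_j-v_i)\,\zeta_i}{D^*\,v_i}.$$
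Multiplying by $D^*v_i$ and summing over the inactive labels gives
$$um-\Phi(m)=\sum_{i\notin J}v_i(m-M_i)\le\sum_{i=1}^k(v_j-v_i)^+\zeta_i .$$

The numbers $(v_j-v_i)^+$ are nonincreasing in $v_i$. The numbers $\zeta_i$ are nondecreasing in $v_i$, because the integrand is and, by (7), so is the upper limit. Chebyshev's sum inequality therefore yields
$$um-\Phi(m)\le\Big(\frac1k\sum_{i=1}^k(v_j-v_i)^+\Big)\Big(\sum_{i=1}^k\zeta_i\Big).$$
Since $v_j\le a$, the first factor is at most
$$\frac1k\sum_{i\notin J}(a-v_i)=\frac1k\sum_{i=1}^k(a-v_i)=a-\frac uk .$$
Since $A$ is nondecreasing and $X(m)\le u$, the second factor is
$$\int_0^mA\,X'\,d\mu\le A(m)X(m)=\frac{m\,X(m)}{1-u+X(m)}\le um .$$
Hence $\Phi(m)\ge um(1-a+u/k)$. This proves (8), because
$$(1-u/k)(1-a+u/k)=1-a+(u/k)(a-u/k)\ge1-a .$$

*Step 3: the mass bound $X(\rho)\le u$.* Suppose that $X(\rho)>u$. Then $X(m^\circ)=u$ at some time $m^\circ$ when a label is still active. Let $\kappa=1/u-1/k$.

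For $A\le 1$, the map $\nu\mapsto\nu/(1-A+A\nu)$ is concave on $(0,1]$. So at all but finitely many $m\in(0,m^\circ)$,
$$N'\le\frac{|J|\,a}{1-A(1-a)}=\frac{\Phi'}{1-A(1-a)} .$$
Dividing (8) by $uN$ gives $A(1-a)\le\kappa\Phi/N$. Thus $\Phi'\ge(1-\kappa\Phi/N)N'$, that is, $(\Phi N^\kappa)'\ge N^\kappa N'$. Integrate this using $\Phi(0)=0$, $N(0)=1-u$ and $N(m^\circ)=1$:
$$\Phi(m^\circ)\ge\frac{1-(1-u)^{\kappa+1}}{\kappa+1}=u\,h(u)\ge\alpha u .$$
Consequently
$$\sum_jv_j\big[(1-c)T_j(m^\circ)+c\min\{m^\circ,M_j\}\big]=(1-c)u+c\,\Phi(m^\circ)\ge\rho u .$$
But every bracket is at most $\rho$, and the bracket of an active label is less than $\rho$. This contradiction proves $X(\rho)\le u$.

*Step 4: the schedule.* Put $x_j(m)=v_j(T_j(\rho)-T_j(m))$ and $\lambda=u-X(\rho)\ge0$. Then $1-|x(m)|=N(m)+\lambda$. The function
$$\widehat A(m):=\frac m{1-|x(m)|}$$
is continuous, with $\widehat A(0)=0$ and $\widehat A(\rho)=\rho$. Since $1/\widehat A=1/A+\lambda/m$, it is nondecreasing and at most $A$.

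Choose $\rho=m_0>m_1>\dots>m_L=0$ with $\widehat A(m_t)=A_t$, and set $x^t=x(m_t)$. Then $0=x^0\le\dots\le x^L$ and $|x^L|=X(\rho)\le u$. Moreover $A_t(1-|x^t|)=m_t$.

For $m\in[m_s,m_{s-1}]$ we have $A(m)\ge A_s\ge A_{s-1}-1/L$, and so $D_j(A_{s-1})\ge D_j(A(m))-1/L$. Therefore
$$\sum_{s=1}^tD_j(A_{s-1})(x_j^s-x_j^{s-1})\ge v_j\int_{m_t}^{\rho}D_j(A(m))\,T_j'(m)\,dm-\frac1L=v_j(M_j-m_t)^+-\frac1L .$$
It follows that
$$\pi_j(t)\le v_j\big(\rho-m_t-(M_j-m_t)^+\big)+\frac1L\le v_j(\rho-M_j)+\frac1L .$$
Since $x_j^L=v_jT_j(M_j)$, equation (6) gives
$$c\,\pi_j(t)+(1-c)(\rho v_j-x_j^L)\le v_j\big(\rho-cM_j-(1-c)T_j(M_j)\big)+\frac1L=\frac1L .$$
This is (2). ■

**Lemma 5** *For all $u\in(0,1]$, $h(u)\ge\alpha_k$.*

**Proof** By continuity we may take $u<1$. Then
$$\frac{\ln(1-u)}u=-1-\sum_{i\ge1}\frac{u^i}{i+1}\le-1-\sum_{i\ge1}\frac{u^i}{2i}=-1+\frac12\ln(1-u).$$
For $k=1$ this gives $h(u)\ge1-1/\mathrm e$. For $k\ge2$ it gives $(1-u)^{1/u+1-1/k}\le(1-u)/\mathrm e$, so it suffices to show
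$$1-(1-u)/\mathrm e\ge\alpha_k\big(1+(1-1/k)u\big).$$
Both sides are affine in $u$. At $u=0$ the inequality reads $\alpha_k\le1-1/\mathrm e$, and at $u=1$ it reads $\alpha_k\le k/(2k-1)$. ■

**Proof of Theorem 1** Assume first that $c$ is given and rational. Choose a rational $\alpha>0$ with $\alpha_k-\varepsilon\le\alpha\le\alpha_k$. Let $P$ consist of those $v\in\mathcal S^V$ for which $(|v_e|)_{e\in V}$ lies in the independence polytope. By Lemmas 4 and 5, all required schedules exist. Algorithm 1 finds them by linear programming, so it never has to solve the differential equation.

By Lemma 3 and $\mathrm{OPT}\ge1$, the output satisfies $\mathbb E[F(x)]\ge(\rho_k(c)-4\varepsilon)\mathrm{OPT}$. We have $|x^{(r)}_e|\le|v^{(r)}_e|$ for all $e$, and the independence polytope is down-closed. Hence Lemma 1 rounds $x$ without loss.

If $c$ is unknown, run the algorithm for each guess in $\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,1]$ and for the guess $1$, truncating the estimates to $[0,1]$ before rounding them. Every run returns a feasible assignment, and we keep the best one. The smallest guess that is at least $c$ is a valid curvature bound, and it loses at most $\varepsilon$ in the ratio. Rescaling $\varepsilon$ completes the proof. ■

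**Corollary 1** *Without constraints, the ratio $1-c\frac{k-1}{2k-1}-\varepsilon$ is attainable for every $k\ge2$.*

**Proof** Use $P=\{v\in\mathcal S^V\mid |v_e|=1\text{ for all }e\}$, which contains an optimal assignment by monotonicity. Lemma 4 applies with $\alpha=h(1)=k/(2k-1)$. Run Algorithm 1 and return $\boldsymbol R(x)$. ■

### 4.3. Individual Size Constraint

The schedules of Lemma 4 shift mass between labels, which individual budgets do not permit. For $\alpha=1/2$ no shift is needed.

**Theorem 2** *Let $c<1$ and $\varepsilon\in(0,1)$ be given, and let $\beta$ be the sum of those $B_i$ that are smaller than $B^*:=64/((1-c)\varepsilon)^2$. Problem 2 with curvature at most $c$ admits a randomized algorithm with ratio $1-c/2-\varepsilon$ and running time $(nk+1)^\beta\,\mathrm{poly}(n,k,1/\varepsilon)$. The time is polynomial if $k$, $c$ and $\varepsilon$ are fixed, or if all budgets are at least $B^*$.*

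**Proof** Take $\alpha=1/2$, so that $\rho=1-c/2$. Let $t^*$ be the least $t$ with $A_t\le1/2$. Then $t^*<L$ and $A_{t^*}\ge1/2-1/L$. For $v\in\mathcal S$, set $x^t=0$ for $t\le t^*$ and $x^t=v$ for $t>t^*$.

For $t\le t^*$ we have $\pi_j(t)=v_j(\rho-A_t)$, and for $t>t^*$ we have $\pi_j(t)\le v_j\rho-(1-A_{t^*})v_j$. In both cases $\pi_j(t)\le v_j(\rho-1/2)+1/L$. Since $c(\rho-1/2)+(1-c)(\rho-1)=0$, this is a schedule, and its endpoint is $v$ itself.

Suppose first that all budgets are at least $B^*$. Run Algorithm 1 with these schedules, accuracy $\varepsilon/4$, and
$$P=\Big\{v\in\mathcal S^V\ \Big|\ \sum_ev_{e,i}\le B_i\text{ for all }i\Big\}.$$
By Lemma 3 it returns $x\in P$ with $\mathbb E[F(x)]\ge(\rho-3\varepsilon/4)\mathrm{OPT}$. Draw $\boldsymbol R(x)$. For each label $i$ used more than $B_i$ times, keep a uniformly random set of $B_i$ of its elements.

Condition on $x$ and on $e$ receiving label $i$. The number $Y$ of other elements with label $i$ has mean and variance at most $B_i$. So $e$ is discarded with probability at most
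$$\frac{\mathbb E[(1+Y-B_i)^+]}{B_i}\le\frac{1+\sqrt{B_i}}{B_i}\le\frac2{\sqrt{B^*}}=\frac{(1-c)\varepsilon}4 .$$
Discarding it costs at most $w_{e,i}$, so the expected loss is at most $(\varepsilon/4)(1-c)\langle w,x\rangle$. The polytope $P$ is a bipartite $b$-matching polytope and hence integral. Since $(1-c)\langle w,\boldsymbol s\rangle\le f(\boldsymbol s)$ for every assignment, $(1-c)\langle w,x\rangle\le\mathrm{OPT}$. This gives the ratio $\rho-\varepsilon$.

In general, enumerate the at most $(nk+1)^\beta$ feasible assignments $\boldsymbol p$ that use only labels with $B_i<B^*$. For each of them, apply the above algorithm to $\boldsymbol s\mapsto f(\boldsymbol p+\boldsymbol s)-f(\boldsymbol p)$ on the remaining elements and labels, and return the best combined solution. Each residual function has curvature at most $c$, because its singleton values are at most $w_{e,i}$ and its marginals are at least $(1-c)w_{e,i}$. When $\boldsymbol p$ is the restriction of an optimal solution to the small-budget labels, the expected value is at least
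$$f(\boldsymbol p)+(\rho-\varepsilon)(\mathrm{OPT}-f(\boldsymbol p))\ge(\rho-\varepsilon)\mathrm{OPT}.\qquad■$$

## 5. Query Lower Bounds

We now show that Theorem 1 and Corollary 1 are tight. The function $\Gamma$ used for part (a) is that of Chen (2026), up to scaling and a change of parameters. Part (b) for $k=1$ is the bound of Sviridenko et al. (2017). We give a common proof for completeness.

**Theorem 3** *Fix $k$, $c\in(0,1]$ and $\varepsilon>0$. On monotone $k$-submodular functions of curvature at most $c$, a randomized algorithm needs $2^{\Omega(n)}$ value queries to attain*

*(a) the ratio $1-c\frac{k-1}{2k-1}+\varepsilon$ for $k\ge2$, either without constraints or under individual size constraints;*

*(b) the ratio $1-c/\mathrm e+\varepsilon$ under a uniform matroid constraint.*

*In particular, the optimal ratio for Problem 1 is $\rho_k(c)$.*

**Proof** Both constructions hide $r$ independent uniform choices, each among $K\ge2$ options. Put $\theta=1-1/K$.

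- For (a), let $K=k$ and $n=r$. Each element has a hidden label, and a pair $(e,i)$ is *good* if $i$ is the hidden label of $e$. Let $\delta>0$ be a small constant, and let $\varphi'(t)=(1-t)^\theta$.
- For (b), let $K$ be a large constant, and let $V$ consist of $r$ blocks of $K$ elements. Each block has a hidden element, and $(e,i)$ is *good* if $e$ is hidden. The matroid is uniform of rank $r$. Let $\delta=1/(K-1)$ and $\varphi'(t)=\mathrm e^{-\theta t}$.

In both cases $\varphi(0)=0$. For an assignment $\boldsymbol s$ with $rp$ good pairs and $rq$ other pairs, define
$$\sigma=p+q,\qquad\tau=\min\{\sigma,\ q/\theta+\delta\},\qquad\Gamma(p,q)=\varphi(\tau)+(\sigma-\tau)\varphi'(\tau),$$
$$f(\boldsymbol s)=(1-c)\,r\sigma+c\,r\,\Gamma(p,q).$$
The relevant domain is $p,q\ge0$, with $\sigma\le1$ in (a) and $p\le1$ in (b).

*Validity.* Where $\tau=\sigma$, both partial derivatives of $\Gamma$ equal $\varphi'(\sigma)$. Where $\tau<\sigma$, we have $\Gamma_p=\varphi'(\tau)$ and
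$$\text{(a)}\quad\Gamma_q=(1-\sigma)(1-\tau)^{\theta-1},\qquad\Gamma_{qq}=(1-\tau)^{\theta-2}\Big[\frac{1-\sigma}{k-1}-(1-\tau)\Big]\le0,$$
$$\text{(b)}\quad\Gamma_q=(1-\sigma+\tau)\mathrm e^{-\theta\tau},\qquad\Gamma_{qq}=\mathrm e^{-\theta\tau}\big[\delta-(1-\sigma+\tau)\big]\le0 .$$
The last inequality uses $1-\sigma+\tau=1-p+\delta q+\delta\ge\delta$. The formulas for the first derivatives agree on the common boundary of the two regions. They show that $\Gamma_p$ and $\Gamma_q$ lie in $[0,1]$ and are nonincreasing in both variables. So all marginals of $f$ are nonincreasing and lie in $[1-c,1]$. Hence $f$ is monotone and $k$-submodular, with curvature at most $c$.

*Indistinguishability.* For a fixed $\boldsymbol s$, the count $rp$ is a sum of at most $r$ independent indicators and has mean $r\sigma/K$. The condition $\tau<\sigma$ is equivalent to $p>\sigma/K+\theta\delta$. By Hoeffding's inequality it has probability at most $\mathrm e^{-\delta^2r/2}$. When it fails, $f(\boldsymbol s)$ equals
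$$\bar f(\boldsymbol s):=(1-c)r\sigma+cr\varphi(\sigma),$$
which does not depend on the hidden choices.

Fix the random bits of an algorithm that makes $Q$ queries, and run it on $\bar f$. Except with probability at most $(Q+1)\mathrm e^{-\delta^2r/2}$, the functions $f$ and $\bar f$ agree on all of its queries and on its output. In that case the run on $f$ is identical. A feasible output has $\sigma\le1$ and value at most $r$. So the expected value of the output is at most
$$r\big(1-c+c\,\varphi(1)+(Q+1)\mathrm e^{-\delta^2r/2}\big).$$

*The gap.* An assignment consisting of $r$ good pairs has value at least $(1-\delta)r$, since $\Gamma(1,0)\ge\varphi'(\delta)\ge1-\delta$. In (a), $\varphi(1)=k/(2k-1)$. In (b), $\varphi(1)=(1-\mathrm e^{-\theta})/\theta$, which tends to $1-1/\mathrm e$ as $K\to\infty$. Taking $\delta$ small in (a), or $K$ large in (b), forces $Q=2^{\Omega(n)}$.

For individual size constraints, use construction (a) with $k\mid n$ and $B_i=n/k$. In expectation, deleting at most $k\sqrt n$ elements makes the hidden assignment feasible, and each deletion costs at most $1$. Thus $\mathbb E[\mathrm{OPT}]\ge(1-\delta-o(1))n$, and the same conclusion follows.

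Finally, the unconstrained problem is Problem 1 for the uniform matroid of rank $n$. So (a) and (b) together match Theorem 1. ■

## 6. Concluding Remarks

We showed that (i) under a matroid constraint the optimal ratio for curvature $c$ is $1-c\max\{1/\mathrm e,(k-1)/(2k-1)\}$, (ii) without constraints it is $1-c(k-1)/(2k-1)$, and (iii) under individual size constraints, for fixed $k\ge2$ and $c<1$, it lies between $1-c/2$ and $1-c/2+c/(4k-2)$. The exact value in (iii) remains open, as does the case of an unbounded number of small budgets. Our algorithms are randomized and considerably slower than greedy, and a fast combinatorial algorithm with the same ratio would be of interest.
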